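# A short facet proof for the Non-Disjoint m-Ring-Star Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux and Questel gave conditions for the generalized connectivity inequalities to define facets of a relaxed polytope of the Non-Disjoint m-Ring-Star Problem. We give a shorter, self-contained proof of this characterization. The setting is theirs: the graph is complete with at least five nodes, every cable has a fiber, and every single demand fits in a ring. Triangles handle the assignment variables missing from the inequality, and one configuration of three paths determines all its nonzero coefficients. The proof covers all cuts and arbitrary assignment sets. It also shows that the published conditions must be amended in two degenerate situations.

**Keywords.** Non-disjoint m-ring-star problem, polyhedral approach, connectivity inequalities, facets.

**Mathematics Subject Classification.** 90C10, 90C57.

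## 1. Introduction

In an urban SDH network, clients are attached to fiber rings that pass through a depot. Each ring has a limited bandwidth, and several rings may run in one cable. Fouilhoux and Questel [3] modeled the design of such networks as the Non-Disjoint m-Ring-Star Problem (NDRSP). They formulated it with three-index variables and studied the polytope $\mathcal P$ obtained when clients may be left unserved. Their main polyhedral result, [3, Thm. 5.7], characterizes the generalized connectivity inequalities that define facets of $\mathcal P$. This is the theorem we consider.

The formulation of [3] builds on the single-ring model of Labbé *et al.* [4]. For an uncapacitated model with several depots, Sundar and Rathinam [5] obtain connectivity facets by lifting from a traveling salesman polytope. Related facet results are known for circuits [1] and for 2-edge-connected subgraphs [2]. These works concern other polytopes, and we know of no proof for $\mathcal P$ besides the one in [3].

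That proof first computes the dimension of $\mathcal P$. It then compares seven pairs of solutions, and finally determines a ratio of coefficients and a sign. Two of the comparisons require three nodes on the depot side of the cut, which the hypotheses do not guarantee.

Our proof needs no preliminary dimension theorem. It treats all variables present in the inequality in one step, whatever the sizes of the two sides of the cut. We keep from [3] the standard method of identifying the equations satisfied by a face, as well as the use of single edges and triangles as solutions. Comparing the three cycles formed by three internally disjoint paths is also a familiar device. The simplification comes from choosing these paths so that each crosses the cut exactly once.

Section 2 recalls the formulation and the inequalities. Section 3 proves the characterization and compares it with the published statement. No outside result is used in the proof.

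We use the following notation. In the mixed graph $G=(V,E,A)$, node $0$ is the depot and $U\subseteq V\setminus\{0\}$ is the set of clients. The set $A\subseteq U\times(V\setminus\{0\})$ of possible assignments is arbitrary and may contain loops. There are $m\ge1$ rings of capacity $Q$, client $i$ has demand $d_i$, and edge $e$ has $\gamma_e$ fibers. For $S\subseteq V$, we write $\bar S=V\setminus S$, and $\delta(S)$ is the set of edges between $S$ and $\bar S$. For a vector $z$ and a set $B$ of indices, $z(B)=\sum_{b\in B}z_b$.

As in [3], **we assume throughout that $(V,E)$ is a complete graph with $|V|\ge5$, that $\gamma_e\ge1$ for all $e$, and that $0\le d_i\le Q$ for all $i$.** The last two assumptions are implicit in [3], where single edges and triangles serving one client are taken to be feasible.

## 2. Natural formulation and valid inequalities

The binary variable $x^t_e$ indicates that ring $t$ uses edge $e$. The binary variable $y^t_{ij}$ indicates that ring $t$ serves client $i$ at node $j$. A *solution* is a binary vector $(x,y)$ satisfying

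$$\sum_{t=1}^m\ \sum_{j:(i,j)\in A}y^t_{ij}\le1\qquad \forall i\in U, \tag{2.1}$$

$$\sum_{(i,j)\in A}d_i\,y^t_{ij}\le Q\qquad \forall t, \tag{2.2}$$

$$x^t(\delta(\{v\}))\le2\qquad \forall v\in V,\ \forall t, \tag{2.3}$$

$$\sum_{t=1}^m x^t_e\le\gamma_e\qquad \forall e\in E, \tag{2.4}$$

$$x^t(\delta(T))\ge2\sum_{j\in T:(i,j)\in A}y^t_{ij}\qquad \forall i\in U,\ \forall t,\ \forall\, \emptyset\ne T\subseteq V\setminus\{0\}. \tag{2.5}$$

The polytope $\mathcal P$ is the convex hull of the solutions. Besides the zero vector, we need only two kinds of solutions, each using a single ring:

- one edge, with no assignment;
- one cycle through $0$, with assignments of distinct clients of total demand at most $Q$ to nodes of the cycle.

Constraints (2.1)–(2.4) clearly hold for both. Constraint (2.5) holds because a cycle through $0$ that meets $T$ has at least two edges in $\delta(T)$.

• *Generalized connectivity inequalities*

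Let $\emptyset\ne S\subseteq V\setminus\{0\}$, and let $U(S)$ be the set of clients having an arc into $S$. A set $C\subseteq U(S)$ is a *2-cover set* if $d_c+d_{c'}>Q$ for all distinct $c,c'\in C$. A *partner* of a client $i$ is a client $c\in C\setminus\{i\}$ with $d_i+d_c\le Q$. Thus members of $C$ have no partner. The set $C$ is *maximal for $U(S)$* if every client of $U(S)\setminus C$ has one.

Put $A(C)=\{(c,j)\in A: c\in C,\ j\in S\}$. The generalized connectivity inequality of [3] for ring $t$ is

$$x^t(\delta(S))\ \ge\ 2\,y^t(A(C)). \tag{2.6}$$

It is valid for $\mathcal P$. Indeed, by (2.1) and (2.2) ring $t$ uses at most one arc of $A(C)$, and if it uses one then (2.5) applies.

## 3. Polyhedral study

Fix $S$, a 2-cover set $C\subseteq U(S)$ and a ring $t$. Let $\mathcal F$ be the face of $\mathcal P$ defined by (2.6). We call the solutions in $\mathcal F$ *tight* and the edges of $\delta(S)$ *cut edges*. There are at least four cut edges, and each of them, taken alone in ring $t$, is a solution that is not tight.

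### 3.1. Connectivity inequalities

**Theorem 3.1.** *Under the assumptions of Section 1, inequality (2.6) defines a facet of $\mathcal P$ if and only if*

*(i) $C$ is nonempty and maximal for $U(S)$;*

*(ii) if $\bar S=\{0,k\}$ with $k\neq0$, then every client $i$ with $(i,k)\in A$ lies outside $C$ and has a partner.*

*Proof.* Call an arc $(i,j)\in A\setminus A(C)$ *forcing* if $j\in S$ or $\bar S=\{0,j\}$. Conditions (i) and (ii) together say that

$$C\neq\emptyset,\ \text{ and the client } i \text{ of every forcing arc } (i,j) \text{ has a partner.} \tag{$*$}$$

*Necessity.* Suppose that $(*)$ fails. We first find a variable $z$ that vanishes on $\mathcal F$. If $C=\emptyset$, take $z=x^t_e$ for any cut edge $e$. Otherwise take $z=y^t_{ij}$, where $(i,j)$ is forcing and $i$ has no partner. If $y^t_{ij}=1$ in a solution, then ring $t$ contains a cut edge, by (2.5) with $T=S$ when $j\in S$, and with $T=\{j\}$ when $\bar S=\{0,j\}$. If this solution were tight, ring $t$ would also use an arc $(c,j')\in A(C)$. By (2.1) and (2.2), $c$ would then be a partner of $i$, a contradiction.

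It follows that

$$\mathcal F\subsetneq\mathcal P\cap\{z=0\}\subsetneq\mathcal P.$$

The first inclusion is strict because a single cut edge in ring $t$, chosen with $z=0$, is not tight. The second is strict because every variable equals $1$ in some edge or triangle solution. The middle set is a face, so $\mathcal F$ is not a facet.

*Sufficiency.* Assume $(*)$, and let $ax+by=0$ be an equation satisfied by all tight solutions. We show that it is a multiple of the equality form of (2.6).

*Step 1: variables absent from (2.6).* If $x^s_e$ is absent, the single edge $e$ in ring $s$ is tight, so $a^s_e=0$.

If $y^s_{ij}$ is absent, the following solution in ring $s$ is tight.

- If $s\ne t$, serve $(i,j)$ on any triangle through $0$ and $j$.
- If $s=t$ and $(i,j)$ is not forcing, then $j\in\bar S$ and $|\bar S|\ge3$. Serve $(i,j)$ on a triangle through $0$ and $j$ inside $\bar S$.
- If $s=t$ and $(i,j)$ is forcing, take a partner $c$ of $i$ and an arc $(c,j')\in A(C)$. Serve both arcs on a triangle containing $0$, $j$ and $j'$. This triangle meets both sides of the cut, so it has exactly two cut edges.

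Deleting the assignment $(i,j)$ leaves a tight solution, so $b^s_{ij}=0$.

*Step 2: variables present in (2.6).* Take any arc $(c,j)\in A(C)$ and any cut edge $e=uv$ other than $f=0j$, with $u\in\bar S$ and $v\in S$. Since $|V|\ge5$, there is a node $w\notin\{0,u,v,j\}$. Consider the three paths

$$(0,u,v,j),\qquad (0,j),\qquad (0,w,j),$$

where a repeated node is written only once if $u=0$ or $v=j$. These paths are distinct and internally disjoint. Each has exactly one cut edge, namely $e$, $f$ and some edge $g$, respectively.

Any two of the paths form a cycle through $0$ and $j$. Placed in ring $t$ with the assignment $(c,j)$, this cycle is a tight solution. By Step 1,

$$a^t_e+a^t_f\;=\;a^t_e+a^t_g\;=\;a^t_f+a^t_g\;=\;-b^t_{cj}.$$

Hence $a^t_e=a^t_f=-b^t_{cj}/2$. So $b^t_{cj}=-2a^t_e$ for **every** arc $(c,j)\in A(C)$ and **every** cut edge $e$. As $A(C)\neq\emptyset$, there is a number $\lambda$ such that

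$$ax+by=\lambda\,\bigl(x^t(\delta(S))-2y^t(A(C))\bigr).$$

The zero vector is tight, so the affine hull of $\mathcal F$ is a linear subspace. We have shown that this subspace is the whole hyperplane given by (2.6). A single cut edge in ring $t$ is a point of $\mathcal P$ outside this hyperplane. Therefore $\mathcal P$ is full-dimensional and $\mathcal F$ is a facet. $\square$

### 3.2. Comparison with the published conditions

The conditions stated in [3, Thm. 5.7] are:

(i′) $C$ is maximal for $U(S)$;

(ii′) if $|\bar S|<3$, no client of $C$ has an arc into $\bar S$.

**Corollary 3.2.** *Under the assumptions of Section 1, conditions (i′) and (ii′) are necessary for (2.6) to define a facet of $\mathcal P$. When they hold, (2.6) fails to define a facet exactly in the following situations:*

*(a) $U(S)=\emptyset$;*

*(b) $\bar S=\{0,k\}$, and some client outside $U(S)$ has an arc to $k$ but no partner.*

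*Proof.* No arc enters the depot, so (i) and (ii) imply (i′) and (ii′). Conversely, assume (i′) and (ii′). By maximality, $C$ is empty only if $U(S)$ is empty, so (i) fails exactly in situation (a). If $\bar S=\{0,k\}$, every client with an arc to $k$ lies outside $C$ by (ii′). Those in $U(S)$ have a partner by (i′). So (ii) fails exactly in situation (b). $\square$

In particular, the published statement holds word for word when $U\neq\emptyset$ and every client may be assigned to every node other than the depot. For general assignment sets, both exceptions occur.

**Example 3.3.** Let $V=\{0,1,2,3,4\}$, $U=\{1,2\}$, $A=\{(1,1),(2,2)\}$, $d_1=d_2=Q>0$, $m=2$, and $\gamma_e=2$ for all $e$. Both choices below satisfy (i′) and (ii′), and neither gives a facet.

- For $S=\{3\}$ and $C=\emptyset$, inequality (2.6) is the sum of four nonnegativity constraints.
- For $S=\{1,3,4\}$ and $C=\{1\}$, it reads $x^t(\delta(S))\ge2y^t_{11}$. A ring serving client $2$ crosses the cut at least twice and cannot serve client $1$. So the stronger inequality $x^t(\delta(S))\ge2y^t_{11}+2y^t_{22}$ is valid.

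## 4. Concluding remarks

On complete graphs with at least five nodes, positive cable capacities and demands at most $Q$, we have determined exactly which generalized connectivity inequalities define facets of $\mathcal P$. This proves the characterization of [3] in every case where it is true and identifies the cases where it is not. The three-path step uses no property of $C$ beyond its being nonempty, so conditions (i) and (ii) otherwise serve only to ensure that each assignment variable occurs in a tight solution. We have not treated the 1-connectivity inequalities of [3], or graphs that are not complete.
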